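# Selecting the penalty order by matching two smoothing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood is a stable way to tune a penalized spline, but at a fixed penalty order it can lose a power of the sample size against Mallows' $C_p$. Krivobokova (2013) suggested choosing the order so that the two selectors agree. This article proves that the suggestion works for real orders, obtained as powers of one penalty with polynomially growing eigenvalues. For every regression function and sample size, the resulting likelihood fit has risk within a constant factor of the best monotone shrinkage of the spline coefficients. The remainder is of order $\sigma^2/n$ for normal errors and $\sigma^2\log n/n$ under four moments. For normal errors, asymptotically regular eigenvalues and regularly or rapidly decaying coefficients, the factor is asymptotically one, and the fit beats the oracle spline of any fixed order that does not match the decay. In the Gaussian mixed model, matching estimates the order with smaller asymptotic variance than a consistent joint minimizer of $C_p$. No likelihood fit restricted to integer orders satisfies the same oracle inequality.

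*Keywords:* Mallows' $C_p$; Oracle inequality; Penalty order; Restricted maximum likelihood.

## 1 Introduction

The smoothing parameter of a spline is usually chosen by a risk estimate such as $C_p$, or by the restricted likelihood of a mixed model. The first method is asymptotically optimal for a fixed regression function (Li, 1986; Kneip, 1994). The second is less variable (Stein, 1990; Kou, 2003), but it undersmooths functions that are smoother than the penalty presumes (Wahba, 1985).

Krivobokova (2013) quantified both effects for penalized splines. In her Section 5 she proposed choosing the penalty order $q$ so that the ratio of the two smoothing parameters is close to one. She conjectured that the likelihood fit would then outperform the $C_p$ fit, and left the analysis open.

Later work estimated the order from the likelihood itself. Serra and Krivobokova (2017) obtained consistency and adaptive credible sets under a polished tail condition. For Gaussian series priors, estimating only the scale adapts over a limited range of smoothness (Szabó et al., 2013), while estimating only the order gives Sobolev rates up to logarithms (Knapik et al., 2016; see also Rousseau and Szabó, 2017). Van Waaij (2019) estimated both in a diffusion model. These results concern rates over classes of functions.

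A more demanding benchmark is the best monotone shrinkage rule for the individual function. It is at least as good as every spline that is diagonal in the same basis, and so it is stronger than the benchmark of Kneip (1994) or Bellec and Yang (2019) applied to such splines. It has been reached by estimators with a growing number of tuning parameters (Beran and Dümbgen, 1998; Cavalier and Tsybakov, 2001; Ma et al., 2014).

This article shows that a likelihood-tuned spline reaches this benchmark up to a constant when its order is found by matching. The order is real and acts on a fixed basis, with eigenvalues of polynomial growth. Nothing is assumed about the regression function. The key fact is that the observed ratio of the two smoothing parameters bounds what the likelihood fit loses against all monotone rules. For normal errors and regular eigenvalues and coefficients the constant tends to one, which proves the conjecture in that setting.

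Section 2 sets up the estimators and Section 3 states the results. Section 4 shows that neither real orders nor the regularity condition can be dropped. Proofs are in the Appendix.

## 2 Penalized splines of real order

Let
$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with a deterministic design, and write $Y,f,\epsilon$ for the corresponding vectors. In its Demmler–Reinsch basis, a spline space splits into an unpenalized space of dimension $d$, with projection $\Pi_0$, and orthonormal vectors $\phi_1,\dots,\phi_K$ orthogonal to that space. Let $\Pi$ be the projection on the whole spline space. Weights $s=(s_1,\dots,s_K)$ define the estimator and loss
$$\widehat f(s)=\Pi_0Y+\sum_{i=1}^Ks_i(\phi_i^tY)\phi_i,\qquad A_n(s)=n^{-1}\|\widehat f(s)-f\|^2 .$$
The spline of order $q\ge1$ with smoothing parameter $\lambda\in[0,\infty]$ has weights
$$s_i(\lambda,q)=\frac1{1+\lambda\omega_i^{2q}},\tag{2}$$
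and its loss is written $A_n(\lambda,q)$. Two assumptions are used throughout.

**(A1)** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment. Also $K\ge1$ and $K+d\le n/2$.

**(A2)** $\omega_1\le\dots\le\omega_K$, and $i/B\le\omega_i\le Bi$ for a constant $B\ge1$.

If $\omega_i^{2q_0}$ are the nonzero penalty eigenvalues of a penalized spline of order $q_0$, then (2) at $q=q_0$ is that spline, and other orders are powers of its penalty. In this case (A2) asks for the growth given by equation (8) of Krivobokova (2013), up to constants. One may instead put $\omega_i=i$, and then (A2) holds for every design. Serra and Krivobokova (2017) define real orders through the eigenvalues in a similar way. Here the basis does not change with $q$, and only its orthonormality is used.

The benchmark is
$$A_n^*=\min\{\mathrm E A_n(s):\ 1\ge s_1\ge\dots\ge s_K\ge0\},$$
where the weights are nonrandom but may depend on $f$. It is no larger than the risk of any spline (2). It is also no larger than the oracle risk of the original penalized spline, whichever $\omega_i$ are used.

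## 3 Estimation of the penalty order

### 3.1 The matching rule

Put $\widehat\sigma^2=\|Y-\Pi Y\|^2/(n-K-d)$, $z_i=(\phi_i^tY)^2/\widehat\sigma^2$ and $p_i=1-s_i$. With this variance estimate inserted, Mallows' criterion and minus twice the restricted log-likelihood are equivalent to
$$\mathcal C_q(\lambda)=\sum_i(z_ip_i^2+2s_i),\qquad \mathcal L_q(\lambda)=\sum_i(z_ip_i-\log p_i).\tag{3}$$
Let $\widehat\lambda_f(q)$ and $\widehat\lambda_r(q)$ be their smallest global minimizers in $[0,\infty]$. The order is raised until the likelihood stops undersmoothing relative to $C_p$:
$$\widehat q=\inf\{q\in[1,Q]:\ \widehat\lambda_r(q)\ge\widehat\lambda_f(q)\},\qquad \widehat\lambda=\widehat\lambda_r(\widehat q).\tag{4}$$
Here $Q=\log^2(3+\sum_iz_i)$, and $\widehat q=Q$ if the set is empty. If $\widehat\sigma=0$, both smoothing parameters are set to zero and $\widehat q=1$.

If $1<\widehat q<Q$ and both minimizers are unique at $\widehat q$, they coincide there. The statistic $R^*(q)$ of Krivobokova (2013), which here equals $\widehat\sigma^2\sum_is_i^2(z_ip_i-1)$, then vanishes. Rule (4) compares the minimizers themselves because $R^*$ also has uninformative zeros, for example wherever $\widehat\lambda_r(q)=\infty$.

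### 3.2 Oracle inequalities

Let $\ell_n=1$ for normal errors and $\ell_n=\log n$ otherwise. In this subsection, "const" depends only on $B$ and $\mathrm E\epsilon_1^4/\sigma^4$. Put $\rho_q=\widehat\lambda_f(q)/\widehat\lambda_r(q)$, with $\rho_q=1$ whenever the two are equal.

**Theorem 1** *Under (A1) and (A2), for every $f$ and $n$ there is a random variable $W$ with $\mathrm EW\le\mathrm{const}\,(A_n^*+\sigma^2\ell_n/n)$ such that, simultaneously for all $q\ge1$,*
$$A_n\{\widehat\lambda_r(q),q\}\le W\times\begin{cases}\rho_q^{(4q+1)/(4q^2)},&\rho_q\ge1,\\ \min(q,\rho_q^{-2}),&\rho_q<1.\end{cases}$$

So if the two selectors roughly agree, no change of order and no other monotone rule can improve the fit by more than a constant factor, apart from the remainder. For very smooth functions the known orders of the two parameters are $n^{-2q/(4q+1)}$ and $n^{-2q/(2q+1)}$. The first factor is then $n^{1/(2q+1)}$, which is the order of the degrees of freedom that the likelihood spends.

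**Theorem 2** *Under (A1) and (A2), for every $f$ and $n$,*
$$\mathrm EA_n(\widehat\lambda,\widehat q)\le\mathrm{const}\,(A_n^*+\sigma^2\ell_n/n).$$

The criteria may have several minima, and the minimizers may jump as $q$ varies. For normal errors and $d\ge1$ the remainder can be omitted, since $A_n^*\ge d\sigma^2/n$. The fit then inherits every rate attained by truncated series estimators in the given basis, with no logarithmic loss and no tail condition.

### 3.3 Efficiency in the frequentist framework

Let $b_i=\phi_i^tf$ and $T(x)=\sigma^{-2}\sum_{i>x}b_i^2$. All objects except $B$ may depend on $n$.

**(A3)** The errors are normal, and $\omega_i/i\to1$ whenever $i\to\infty$ and $i/K\to0$.

**(A4)** There are $\alpha\in[1,\infty]$ and integers $m\to\infty$ with $m=o(K)$ and $d+\|f-\Pi f\|^2/\sigma^2=o(m)$, such that the following holds. If $\alpha<\infty$, then
$$\frac{T(xm)}m\to\frac{x^{1-2\alpha}}{2\alpha-1}\quad(x>0),\qquad \sum_{i\le m}b_i^2(i/m)^{2\alpha-1/2}=O(\sigma^2m).$$
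If $\alpha=\infty$, then $T(xm)/m$ tends to $\infty$ for $x<1$ and to $0$ for $x>1$.

The limit in (A3) is a normalization, since rescaling the $\omega_i$ does not change the fit. To interpret (A4), let $b_i^2=n\beta_i^2$ for a fixed sequence $\beta$, and let $K$ grow fast enough. If $\sum_{i>x}\beta_i^2$ is regularly varying with index $1-2\alpha$, the conditions on the coefficients follow from Potter's bounds (Bingham et al., 1987, Theorem 1.5.6). The case $\alpha=\infty$ covers rapid variation, such as $\beta_i^2=\exp(-i^a)$ with $a>0$.

**Theorem 3** *Under (A1)–(A4), $\widehat q\to\alpha$ in probability and*
$$\limsup_{n\to\infty}\frac{\mathrm EA_n(\widehat\lambda,\widehat q)}{A_n^*}\le1 .$$
*Moreover, for every fixed order $q_0\ne\alpha$,*
$$\limsup_{n\to\infty}\frac{\mathrm EA_n(\widehat\lambda,\widehat q)}{\min_\lambda\mathrm EA_n(\lambda,q_0)}<1,$$
*and the last limit is zero if $\alpha\ge2q_0+1/2$.*

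### 3.4 Variability in the stochastic framework

One could also minimize $C_p$ over both parameters, as studied for generalized cross-validation by Stein (1993). The next theorem shows what is gained by matching. Consider the mixed model
$$f=\Pi f,\qquad b_i\sim\mathcal N\{0,\sigma^2(m/\omega_i)^{2\alpha}\},\tag{5}$$
where the $b_i$ are independent of each other and of the errors, $1<\alpha<\infty$, $m\to\infty$ and $m=o(K)$. The best linear unbiased predictor $\widetilde f$ has weights $s^0=s(m^{-2\alpha},\alpha)$. With $\psi$ the digamma function, put
$$\gamma=\frac1{2\alpha},\qquad \nu=\sum_i(s_i^0)^2(1-s_i^0),\qquad V=\psi'(1+\gamma)+\psi'(2-\gamma).$$

**Theorem 4** *Let (5) and (A1)–(A3) hold, and let $\widehat f$ be the fit at $(\widehat\lambda,\widehat q)$. Then*
$$\sqrt\nu\,(\widehat q/\alpha-1)\xrightarrow{\mathcal D}\mathcal N(0,v),\qquad v=\gamma^2(2-\gamma)/3,$$
*and $\|\widehat f-\widetilde f\|^2/\sigma^2$ converges in distribution to a variable with mean $2(1+\gamma)/3+vV$.*

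*Both statements also hold for any stationary point of $\mathcal C_q(\lambda)$ in $(\lambda,q)$ with $q\to\alpha$ and $\lambda^{-1/(2q)}/m\to1$ in probability, but with $v$ replaced by the strictly larger value $2(1+\gamma)/(3V)$.*

The term $2(1+\gamma)/3$ is the cost of $C_p$ when the order is known. In the cubic case $\alpha=2$ the constants are as follows.

| Order | Variance constant | Mean of limiting squared distance |
|---|---|---|
| Known, with $\lambda$ by $C_p$ | 0 | 0.833 |
| Estimated by matching | 0.036 | 0.905 |
| Estimated by $C_p$ | 0.425 | 1.667 |

Matching adds 9% to the cost, while joint minimization of $C_p$ doubles it. No claim is made that matching is as efficient as full maximum likelihood when (5) is true.

## 4 Limits of the matching rule

The original proposal used integer orders and put no condition on $f$. Both modifications made here are needed.

**Proposition 1** *Let the errors be normal, $\omega_i=i$, $d=0$ and $K=\lfloor n/2\rfloor$.*

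*(i) For every $G>0$ there is a sequence of regression functions such that $\inf_{q\in\mathbb N}A_n\{\widehat\lambda_r(q),q\}\ge G(A_n^*+\sigma^2/n)$ with probability tending to one.*

*(ii) There is a sequence of regression functions such that $\liminf_n\mathrm EA_n(\widehat\lambda,\widehat q)/\min_\lambda\mathrm EA_n(\lambda,2)>1.29$.*

By (i), no rule for choosing an integer order gives Theorem 2. By (ii), the conjectured superiority over a fixed-order spline cannot hold uniformly in $f$.

## 5 Conclusion

Within the family (2), the sub-optimality of the likelihood selector comes from fixing the penalty order. Disagreement with $C_p$ bounds the loss, and removing the disagreement leaves a constant factor for every function. Under (A3) and (A4) nothing is lost asymptotically. The best constant in Theorem 2 is not determined here, and splines whose basis changes with the order are not treated.

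## Appendix. Technical details

### A.1 Preliminaries

In this subsection $c,C$ are positive constants depending only on $B$. Write $N=\lambda^{-1/(2q)}$, so that $s_i=1/\{1+(\omega_i/N)^{2q}\}$, and regard the criteria as functions of $N$. Then $p_i$ decreases in $N$, and $p_i(N)\le(N'/N)^{2q}p_i(N')$ for $N\le N'$.

Put $D(N)=\sum s_i$ and $\Lambda(N)=-\sum\log p_i$. Comparison with integrals gives, for all $q\ge1$,
$$D\le2B\min(N,K),\qquad\Lambda\le\pi BqN.\tag{6}$$
At least $\min(N,K)/(2B)-1$ indices have $\omega_i\le N/2$. For these, $s_i\ge1/2$ and $-\log p_i\ge q$. Hence, with $c_0=1/(16B^2)$,
$$\sum s_i^2\ge c_0D-1,\qquad\Lambda\ge q(c_0D-1),\qquad\min(N,K)\le C(D+1).\tag{7}$$

Neither criterion is minimized at $N=\infty$: there $\mathcal L_q=\infty$, and $\mathcal C_q<2K=\mathcal C_q(\infty)$ for large finite $N$. Positive minimizers therefore satisfy
$$\sum z_is_ip_i=\sum s_i\quad\text{for }\mathcal L_q,\qquad\sum z_is_ip_i^2=\sum s_ip_i\quad\text{for }\mathcal C_q.\tag{8}$$

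Let $\eta=c_0/4$. Suppose that an integer $1\le m\le K$ and a number $M\ge m$ satisfy
$$\sum_{m<i\le j}z_i\le(1+\eta)(j-m)+M\qquad(m<j\le K).\tag{9}$$
Summation by parts gives, for every nonincreasing $g\ge0$,
$$\sum_{i>m}z_ig_i\le(1+\eta)\sum_{i>m}g_i+M\max_ig_i.\tag{10}$$

Define $H_k(N)=\sum_{i\le m}z_ip_i^k$, and subtract the constant $\sum_{i>m}z_i$ from both criteria. They become
$$\mathcal C_q=H_2+2D-\sum_{i>m}z_i(2s_i-s_i^2),\qquad \mathcal L_q=H_1+\Lambda-\sum_{i>m}z_is_i.$$
Since $\Lambda\ge D+\sum s_i^2/2\ge(1+c_0/2)D-1$, one has $\Lambda-(1+\eta)D\ge c\Lambda-1$. Together with (6), (7) and (10), this gives
$$H_2+c_0D/2-2M\le\mathcal C_q\le H_2+2D,\tag{11}$$
$$cqD-q-2M\le\mathcal L_q\le H_1+CqN.\tag{12}$$

**Lemma 1** *Assume (A2) and (9). For $q\ge1$, let $N_r,N_f$ be any minimizers of $\mathcal L_q,\mathcal C_q$. Put $D_r=D(N_r)$, $D_f=D(N_f)$ and $N_*=\max(N_r,2\omega_m)$. Then:*

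*(a) $D_r\le C[1+N+\{M+H_1(N)\}/q]$ for every $N$;*

*(b) $H_1(N_r)\le Cq(D_r+M)$ and $H_1(N_*)\le C(D_r+M)$;*

*(c) $H_2(N_f)+D_f\le C(D_r+M)$;*

*(d) if $N_r\le rN_f$ with $r\ge1$, then $D_r\le Cr^{2+1/(2q)}M$.*

**Proof of Lemma 1**

Part (a) follows from (12).

For (b), suppose first that $N_r\ge\omega_m$. Then $s_i\ge1/2$ for $i\le m$, and (8) gives $H_1(N_*)\le H_1(N_r)\le2D_r$. Otherwise $p_i(2\omega_m)\le2\cdot4^{-q}p_i(N_r)$ for $i\le m$, so
$$H_1(2\omega_m)\le2\cdot4^{-q}H_1(N_r)\le H_1(N_r)/2.$$
The inequality $\mathcal L_q(N_r)\le\mathcal L_q(2\omega_m)$ implies $H_1(N_r)-H_1(2\omega_m)\le\Lambda(2\omega_m)\le CqM$. Both claims follow, since $q4^{-q}$ is bounded.

Part (c) follows from $\mathcal C_q(N_f)\le\mathcal C_q(N_*)$, (11) and (b).

For (d), note that $D_r\le Cr(D_f+1)$ by (6) and (7). It therefore suffices to bound
$$h=r^{1+1/(2q)}M/D_f$$
below by a positive constant. Suppose that $h$ is small. Then $N_f\ge2\omega_m$ by (6), so $N_*\le rN_f$. By (b),
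$$H_1(N_f)\le r^{2q}H_1(rN_f)\le Cr^{2q+1}D_f.$$
For $0<N\le N_f$,
$$H_2(N)\le p_m(N)H_1(N)\le(\omega_mN_f/N^2)^{2q}H_1(N_f),\tag{13}$$
and so $H_2(N)\le CD_f(BhD_fN_f/N^2)^{2q}$. There are two cases.

*Case $N_f\le20B^3K$.* Then $N_f\le CD_f$ by (7). Take $N=c_0D_f/(16B)\le N_f$, for which $2D(N)\le c_0D_f/4$. From $\mathcal C_q(N_f)\le\mathcal C_q(N)$ and (11),
$$c_0D_f/4\le2M+H_2(N)\le D_f\{2h+C(Ch)^{2q}\}.$$
This is impossible for small $h$, uniformly in $q\ge1$.

*Case $N_f>20B^3K$.* Put $t=\{K/(2BN_f)\}^{2q}$. At $N_f$ all $s_i\ge1/2$, and the indices $i\ge K/2$ give $\sum s_ip_i\ge Kt/8$. Also $p_K^2\le(BK/N_f)^{4q}\le t/100$, and $\sum_{i>m}z_i\le3K$ by (9) and $M\le D_f\le K$. Now (8) gives
$$Kt/8\le H_2(N_f)+3Kt/100\le Kt\{C(2B^2h)^{2q}+3/100\},$$
which is again impossible for small $h$. □

Let $\widehat N$ correspond to $\widehat\lambda$, so that it is the largest minimizer of $\mathcal L_{\widehat q}$. The criteria are jointly continuous in $(q,N)\in[1,\infty)\times[0,\infty]$, with the value $+\infty$ allowed. Limits of minimizers are therefore minimizers. Approaching $\widehat q$ from each side gives two properties at order $\widehat q$.

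**(P1)** If $\widehat q>1$, some $C_p$ minimizer satisfies $N_f\le\widehat N$.

**(P2)** If $\widehat q<Q$, some pair of minimizers satisfies $N_r'\le N_f'$.

**Lemma 2** *Under (A2) and (9), $D(\widehat N)+H_2(\widehat N)\le CM$ at order $\widehat q$.*

**Proof of Lemma 2**

If $\widehat q=Q$, then $H_1(3\omega_m)\le3^{-2Q}\sum z_i\le1$, and Lemma 1(a) gives $D(\widehat N)\le CM$.

Otherwise (P2), part (d) and (7) give $\min(N_r',K)\le CM$. If $K\le CM$, then $D(\widehat N)\le CM$. If $N_r'\le CM$, the same bound follows from (b) and from (a) with $N=\max(N_r',2\omega_m)$.

If $\widehat q>1$, then (P1) and (c) give $H_2(\widehat N)\le H_2(N_f)\le CM$. If $\widehat q=1$, use $H_2\le H_1$ and (b). □

### A.2 Proofs

By scaling, take $\sigma=1$. Put $e_i=\phi_i^t\epsilon$. Then
$$nA_n(s)=\|f-\Pi f\|^2+\|\Pi_0\epsilon\|^2+L(s),\qquad L(s)=\sum_i(s_ie_i-p_ib_i)^2.$$

**Proof of Theorems 1 and 2**

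Define
$$Z=\max_{0\le j\le K}\Big\{\sum_{i\le j}e_i^2-(1+\eta/3)\widehat\sigma^2j\Big\}.$$
Since $(b+e)^2\le(1+\eta/3)e^2+4b^2/\eta$, condition (9) holds for every $1\le m\le K$ with
$$\widehat\sigma^2M=2\widehat\sigma^2m+2Z+4T(m)/\eta.\tag{14}$$
For $i\le m$ write $s_ie_i-p_ib_i=e_i-p_i(b_i+e_i)$. For nonincreasing weights, summation by parts gives $\sum s_ie_i^2\le2\widehat\sigma^2D+Z$. Hence
$$L(s)\le2\sum_{i\le m}e_i^2+2\widehat\sigma^2H_2+2T(m)+2\sum s_ie_i^2\le C\widehat\sigma^2(M+D+H_2).\tag{15}$$

If $\rho_q\ge1$, apply Lemma 1(d) with $r=\rho_q^{1/(2q)}$, and then (c) with $H_2(N_r)\le H_2(N_f)$. This bounds $D_r+H_2(N_r)$ by $CM\rho_q^{(4q+1)/(4q^2)}$.

If $\rho_q<1$, part (d) with $r=1$ gives $D_r\le CM$. Then $H_2(N_r)\le CqM$ by (b), and $H_2(N_r)\le\rho_q^{-2}H_2(N_f)\le C\rho_q^{-2}M$ by (c).

The inequality in Theorem 1 thus holds with
$$nW=\|f-\Pi f\|^2+\|\Pi_0\epsilon\|^2+C\widehat\sigma^2M,$$
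and Lemma 2 gives $A_n(\widehat\lambda,\widehat q)\le W$. If $\widehat\sigma=0$, read $\widehat\sigma^2M$ as the right side of (14). Both bounds then hold because $L\le Z$.

It remains to bound $\mathrm EW$. Constants may now depend on $\mathrm E\epsilon_1^4$. Let $m$ be the number of weights at least $1/2$ in the optimal monotone rule, or $m=1$ if there are none. Then $m+T(m)\le4nA_n^*+1$. By (A1), $m\,\mathrm E\widehat\sigma^2\le m+\|f-\Pi f\|^2$.

With $\eta'=\eta/8$,
$$Z\le Z_0+2K(1-\eta'-\widehat\sigma^2)_+,\qquad Z_0=\max_{0\le j\le K}\Big\{\sum_{i\le j}e_i^2-(1+\eta')j\Big\}.$$
The variance of $\widehat\sigma^2$ is at most $C\,\mathrm E\widehat\sigma^2/n$, and $\mathrm E\widehat\sigma^2\ge1$. By the inequality $(x-a)_+\le x^2/(4a)$, the second term has bounded mean.

For normal errors, $Z_0$ is the maximum of a random walk with drift $-\eta'$ and step variance $2$, so $\mathrm EZ_0\le1/\eta'$ (Kingman, 1962). In general, choose $O(\log n)$ integers in $[1,K]$ such that every $j\ge1$ has one of them in $[j,(1+\eta'/3)j]$. Then $Z_0$ is at most the sum over these integers $j$ of
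$$\Big\{\sum_{i\le j}e_i^2-(1+\eta'/2)j\Big\}_+.$$
A quadratic form of the errors in a projection of rank $j$ has variance at most $Cj$, so each term has bounded mean. Thus $\mathrm EZ\le C\ell_n$. □

**Proof of Theorem 3**

Use the $m$ of (A4) in (14). If $\alpha=\infty$, first enlarge $m$ by a factor $1+o(1)$ so that $T(m)=o(m)$. Write $\widehat s$ for the selected weights. By Lemma 2, (14), (15) and $\mathrm EZ=O(1)$, the variables $L(\widehat s)/m$ are uniformly integrable. Bounds in probability therefore suffice.

For fixed $0<x<y$ and $I=(xm,ym]$, the following quantities tend to zero in probability:
$$\widehat\sigma^2-1,\qquad \frac Zm,\qquad\max_{j\ge xm}\Big|\frac1j\sum_{i\le j}e_i^2-1\Big|,\qquad\frac{\sum_Ib_ie_i}{m+\sum_Ib_i^2}.$$
Passing to subsequences, assume that they do so almost surely for all rational $x,y$, and fix such an outcome. Then $M=O(m)$ and $Q\to\infty$. Because $m=o(K)$, (7) shows that $D(N)=O(m)$ implies $N=O(m)$. In particular, $\widehat N=O(m)$.

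*Step 1: limits of the minimizers for $\alpha<\infty$.* The measures $m^{-1}\sum z_i\delta_{\omega_i/m}$ converge vaguely on $(0,\infty)$ to $(1+t^{-2\alpha})dt$.

Let $q_n\to q<\infty$, and let $N_r,N_f$ be minimizers at $q_n$ with $N_r=O(m)$. By Lemma 1(b,c), the quantities $H_1(N_r)$, $H_2(N_f)$ and $N_f$ are $O(m)$. Since $t^{-2\alpha}$ is not integrable at zero, $N_r/m$ and $N_f/m$ stay away from zero. Let $x_r,x_f$ be subsequential limits of these ratios.

Divide the equations (8) by $m$. Indices $i>Am$ contribute $O(1/A)$, by (10) with $g_i=\min\{A^{-2},(m/i)^2\}$. Indices $i\le\delta m$ contribute $O(\delta)$ to the right sides. They contribute $O(\delta^2)$ to the left side of the $C_p$ equation, because $H_1(N_f)=O\{H_1(N_r)\}=O(m)$. Their contribution to the left side of the likelihood equation is nonnegative. If $q\ge\alpha$, it is $O(\delta^{1/4})$ by the second condition in (A4).

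With $s=1/(1+t^{2q})$, $p=1-s$ and integrals over $(0,\infty)$, it follows that
$$x_r^{-2\alpha}\int t^{-2\alpha}sp\le\int s^2,\qquad x_f^{-2\alpha}\int t^{-2\alpha}sp^2=\int s^2p,$$
with equality in the first relation if $q\ge\alpha$. Finiteness forces $2q>2\alpha-1$. Beta integrals give
$$\frac{\int t^{-2\alpha}sp^2}{\int t^{-2\alpha}sp}=\frac{2q+1-2\alpha}{4q},\qquad\frac{\int s^2p}{\int s^2}=\frac1{4q}.$$
Consequently,
$$(x_f/x_r)^{2\alpha}\le1+2(q-\alpha),\quad\text{with equality if }q\ge\alpha.\tag{16}$$
If $q=\alpha$, then $t^{-2\alpha}p=s$ and $x_r=x_f=1$.

*Step 2: the loss for $\alpha<\infty$.* At any fixed $q>\alpha$, (A4) gives $H_1(m)=O(m)$, so $N_r=O(m)$ by Lemma 1(a). By (16), eventually $N_r<N_f$. Hence $\limsup\widehat q\le\alpha$.

By Lemma 1(d), Step 1 also applies to the pair in (P2), and (16) gives $\liminf\widehat q\ge\alpha$. Thus $\widehat q\to\alpha$, and all minimizers at $\widehat q$ equal $m+o(m)$.

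Let $s^0$ be the weights with $q=\alpha$ and $N=m$. Splitting the indices as in Step 1 shows that $\sum z_i(\widehat s_i-s_i^0)^2=o(m)$. By the triangle inequality and uniform integrability,
$$\mathrm EL(\widehat s)\le\mathrm EL(s^0)+o(m)=mJ_\alpha+o(m),\qquad J_\alpha=\int(t^{-2\alpha}p^2+s^2),\tag{17}$$
where $s=1/(1+t^{2\alpha})$.

*Step 3: the loss for $\alpha=\infty$.* Now $m^{-1}\sum_{xm<i\le m}z_i\to\infty$ for every $x<1$, while $\sum_{m<i\le j}z_i=j-m+o(j)$ uniformly in $j>m$. Lemma 1(b) gives $H_1(N_*)=O(m)$ at order $\widehat q$, with $N_*=O(m)$. This forces $\widehat q\to\infty$. Therefore, whenever $N/m\to x<\infty$,
$$\mathcal C_{\widehat q}(N)=H_2(N)+\{2x-(x-1)_+\}m+o(m).\tag{18}$$

The next claim is that
$$H_1(ym)=o(m)\quad\text{for every }y>1.\tag{19}$$
If $\widehat q=Q$, this follows from $H_1(ym)\le\{\omega_m/(ym)\}^{2Q}\sum z_i$.

Otherwise take the pair in (P2). By Lemma 1, both members are $O(m)$ and $H_1(N_f')\le H_1(N_r')=O(\widehat qm)$. Suppose that $N_f'/m\to x>1$ along a subsequence. Then (13) gives $H_2(x^{3/4}m)=o(m)$, and (18) contradicts the minimality of $N_f'$. So $N_1=\max(N_r',\omega_m)=m+o(m)$. Now (19) follows from $H_1(ym)\le2\{N_1/(ym)\}^{2\widehat q}H_1(N_1)$.

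Suppose that $\widehat N/m\to x>1$ along a subsequence, and take $1<y<x$. The indices $i\le m$ alone give
$$\Lambda(\widehat N)-\Lambda(ym)\ge m\big[2\widehat q\log\{\widehat N/(ym)\}-\log2\big].$$
The corresponding decrease in $\sum z_ip_i$ is only $O(m)$, by (10) and (19). This contradicts the minimality of $\widehat N$. Hence $\widehat N\le m+o(m)$.

Finally take $N_f\le\widehat N$ from (P1), with subsequential limit $N_f/m\to x\le1$. By (18) and (19),
$$H_2(N_f)+2xm\le2m+o(m).$$
If $x<1$, then $H_2(N_f)/m\to\infty$. So $x=1$ and $H_2(\widehat N)=o(m)$. The indices $i\le m$ therefore contribute $m+o(m)$ to $L(\widehat s)$. The others contribute at most $2T(m)+2\sum_{i>m}\widehat s_ie_i^2=o(m)$. Thus $\mathrm EL(\widehat s)\le mJ_\infty+o(m)$ with $J_\infty=1$.

*Step 4: the benchmarks.* For nonrandom monotone weights put $j(u)=\#\{i:p_i<u\}$. Then
$$\mathrm EL(s)=2\int_0^1\big[uT\{j(u)\}+(1-u)j(u)\big]du\ge2\int_0^1\min_j\{uT(j)+(1-u)j\}\,du.$$
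For $\alpha<\infty$, the minimum divided by $m$ tends to
$$\min_x\{ux^{1-2\alpha}/(2\alpha-1)+(1-u)x\}.$$
This is attained where $x^{2\alpha}/(1+x^{2\alpha})=u$, which describes the level sets of the weights in (17). Fatou's lemma and the continuous form of the same identity give $\liminf nA_n^*/m\ge J_\alpha$. For $\alpha=\infty$ the normalized minimum tends to $1-u$, with the same conclusion. This proves the first risk assertion.

For fixed $q_0$, let $x$ be a subsequential limit of $N/m$ at the oracle parameter. If $x=0$ or $\alpha=\infty$, the risk divided by $m$ diverges by (A4) and (7). If $x=\infty$, it diverges by (7). Otherwise its lower limit is at least $\int(t^{-2\alpha}p^2+s^2)$ with $s=1/\{1+(t/x)^{2q_0}\}$. The integrand has the unique pointwise minimizer $s=1/(1+t^{2\alpha})$. The integral therefore exceeds $J_\alpha$ for $q_0\ne\alpha$, and it is infinite for $4q_0\le2\alpha-1$. □

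**Proof of Theorem 4**

By Chebyshev's inequality, the two displayed conditions of (A4) hold almost surely along a further subsequence of any subsequence. Also $\widehat\sigma^2=1+O_p(n^{-1/2})$. Steps 1 and 2 above show that $\widehat q\to\alpha$ in probability, and that all minimizers at $\widehat q$ are $m+o_p(m)$.

Put $u_i=2\alpha\log(\omega_i/m)$ and reparametrize by
$$\log(p_i/s_i)=u_i-(a+cu_i),$$
so that $q=\alpha(1-c)$. For $g_i\in\{s_i,\ s_ip_i,\ s_ip_iu_i\}$, let $\Psi_g=\sum g_i(z_ip_i-1)$. The first two choices give the equations (8). The last two give the equations for joint minimization of $C_p$.

The variables $\chi_i=(b_i+e_i)^2p_i^0$ are independent $\chi_1^2$. On a small fixed neighbourhood of $(a,c)=0$, the summands of $\Psi_g$ and their first two derivatives are bounded by a constant times
$$(1+\chi_i/\widehat\sigma^2)\min\{(i/m)^{-1/4},(i/m)^{-3/2}\}.$$
Taylor expansion and Chebyshev's inequality give, uniformly on shrinking neighbourhoods,
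$$\Psi_g=\sum g_i^0(\chi_i-1)-\sum g_i^0s_i^0(a+cu_i)+o_p\{\sqrt m+m(|a|+|c|)\},\tag{20}$$
and $\partial_a\Psi_g=-\sum g_i^0s_i^0+o_p(m)$. With probability tending to one, each equation in (8) thus has at most one root near $m$ at order $\widehat q$. By (P1) and (P2), the matched estimator then solves both equations.

Drop the superscript zero. Under weights proportional to $s_i^2p_i^k$, $k=0,1,2$, the distribution of $p_i$ tends to $\mathrm{Beta}(k+\gamma,2-\gamma)$. The mean and variance of $u_i$ tend to
$$\psi(k+\gamma)-\psi(2-\gamma)\quad\text{and}\quad\psi'(k+\gamma)+\psi'(2-\gamma).$$
Write $\bar u_k$ for the weighted means, and set
$$X_r=\sqrt\nu\,\frac{\sum s_i(\chi_i-1)}{\sum s_i^2},\qquad X_f=\frac{\sum s_ip_i(\chi_i-1)}{\sqrt\nu}.$$
By Lyapunov's theorem these are jointly asymptotically normal, with variances $\gamma$ and $2(1+\gamma)/3$ and covariance $\gamma$.

Since $\bar u_1-\bar u_0\to1/\gamma$, the linear system given by (20) is nonsingular. It yields
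$$\sqrt\nu(a+c\bar u_0)=X_r+o_p(1),\qquad\sqrt\nu(a+c\bar u_1)=X_f+o_p(1).$$
Hence $\sqrt\nu\,c=\gamma(X_f-X_r)+o_p(1)$, with limiting variance $\gamma^2\{2(1+\gamma)/3-\gamma\}=v$. Expanding the weights gives
$$\|\widehat f-\widetilde f\|^2=\sum s_i^2p_i(a+cu_i)^2+o_p(1)=X_f^2+V\nu c^2+o_p(1).\tag{21}$$

For a consistent stationary point of $C_p$, (20) again gives (21), now with
$$\sqrt\nu\,c=\frac{\sum s_ip_i(u_i-\bar u_1)(\chi_i-1)}{V\sqrt\nu}+o_p(1).$$
Under the weights with $k=2$, the mean of $(u_i-\bar u_1)^2$ tends to $\{V-(1+\gamma)^{-2}\}+(1+\gamma)^{-2}=V$. The limiting variance is therefore $2(1+\gamma)/(3V)$. It exceeds $v$, because $v\le1/8$ and $V\le\psi'(1)+\psi'(3/2)<3$. □

**Proof of Proposition 1**

(i) Fix an integer $k\ge1$, a small absolute constant $\delta>0$, and $j=\lfloor n^{1/(2k+2)}\rfloor$. Let $f$ have two nonzero coefficients, $b_1^2=j^{2k+2}$ and $b_j^2=\delta kj$. Then $nA_n^*\le j$. Apply Lemma 1 with $m=1$. With probability tending to one, $z_1/j^{2k+2}\in[1/2,2]$ and $M\le C\delta kj$ with $C$ absolute.

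For $q\le k$, part (b) gives $j^{2k+2}\le CN_*^{2k}(N_*+M)$. So $N_r/j\to\infty$, and $L\ge\frac14\sum_{j<i\le\min(N_r,K)}e_i^2$ is of larger order than $j$.

For $q\ge k+1$, take $N=j^{1-1/(2k+3)}$, for which $H_1(N)\le2N$. Part (a) gives $D_r\le C\delta j+o(j)$, uniformly in $q$. For small $\delta$, (7) then implies $N_r\le j$. Hence $p_j\ge1/2$ and $L\ge\delta kj/5$ with probability tending to one. Since $k$ is arbitrary, the claim follows.

(ii) Let $m=\lfloor\sqrt n\rfloor$, and let $b_m^2=3m/2$ be the only nonzero coefficient. At $q=1$ all minimizers are $O_p(m)$, by Lemma 1(a,c). At $N=xm$, up to additive constants, $\mathcal L_1/m$ and $\mathcal C_1/m$ converge in probability, locally uniformly in $x\ge0$, to
$$\frac{\pi x}2+\frac{3}{2(1+x^2)}\qquad\text{and}\qquad\frac{\pi x}4+\frac3{2(1+x^2)^2}.$$
The first function is uniquely minimized at zero. The second is smaller at one than at zero. Hence $\widehat q=1$ with probability tending to one, $\widehat N=o_p(m)$, and $L(\widehat s)/m\to3/2$ in probability.

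The spline of order two with $N=1.2m$ has
$$\frac{\mathrm EL}m\to1.2\,\frac{3\pi}{8\sqrt2}+\frac{3}{2(1+1.2^4)^2}<1.16 .$$
Fatou's lemma completes the proof. □

## References

Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.*, 26:1826–1856.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.*, 10:247–282.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324.

Knapik, B. T., Szabó, B. T., van der Vaart, A. W. and van Zanten, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Relat. Fields*, 164:771–813.

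Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.*, 22:835–866.

Kou, S. C. (2003). On the efficiency of selection criteria in spline regression. *Probab. Theory Relat. Fields*, 127:153–176.

Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. *J. R. Stat. Soc. Ser. B*, 75:725–741.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.*, 14:1101–1112.

Ma, Z., Foster, D. and Stine, R. (2014). Adaptive monotone shrinkage for regression. *Proc. Uncertainty in Artificial Intelligence*. arXiv:1505.01743.

Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.*, 45:833–865.

Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.*, 12:219–238.

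Stein, M. L. (1990). A comparison of generalized cross validation and modified maximum likelihood for estimating the parameters of a stochastic process. *Ann. Statist.*, 18:1139–1157.

Stein, M. L. (1993). Spline smoothing with an estimated order parameter. *Ann. Statist.*, 21:1522–1544.

Szabó, B. T., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.*, 7:991–1018.

van Waaij, J. (2019). Adaptive posterior contraction rates for empirical Bayesian drift estimation of a diffusion. arXiv:1909.12710.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.*, 13:1378–1402.
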